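\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\Re}{\operatorname{Re}}

\title{The Depth of Computing $\eps$-Copies of the Fourier Transform While Staying Near the Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ailon and Yehuda studied the in-place computation of matrices such as $\Id+\eps F$, which carry a Fourier transform $F$ of order $n$ in their low-order bits. These matrices are close to the identity, but the usual fast algorithms for them pass through matrices that are far from it. We ask whether the detour is necessary, and answer the question for depth, the number of parallel layers.

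For algorithms made of planar rotations, and fixed small $\eps$, there is a threshold at spectral distance $\sqrt2$ from the identity, the distance of a right-angle turn. Staying within any fixed smaller distance requires depth $(\log n)^{1+\Omega(1)}$. Any fixed larger distance allows depth $O(\log n)$ for the skew-symmetric Walsh-Hadamard perturbation, if $\eps$ is small enough.

We also find the price of staying within distance $2\eps$, with constant gates allowed. For fixed small $\eps$ and large $n$, the optimal depth for the Walsh-Hadamard transform is $(\log n)^{\log_2(1/\eps)\pm O(\log\log(1/\eps))}$. If the layers may be arbitrary $n\times n$ matrices, the optimal total number of nonzero entries is $n(\log n)^{\Theta(\log(1/\eps))}$. The lower bounds hold for every orthogonal $F$ with entries bounded by $\sqrt{2/n}$, symmetric or not. For the number of individual gates we prove only a weaker bound.
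\end{abstract}

\section{Introduction}

For $n$ a power of two, the discrete Fourier transform (DFT) and the Walsh-Hadamard transform of order $n$ can be computed by $O(n\log n)$ operations arranged in $O(\log n)$ parallel layers \cite{CT}. How much of this work is needed depends on the model. For unrestricted linear circuits the FFT was beaten in 2026 \cite{OAI}. The complexity there is now known to be $\Theta(n\sqrt{\log n})$, by a lower bound of OpenAI and an upper bound of Alman. Ye \cite{Ye} gives an account of these results and determines the tradeoff between size and depth.

Numerical restrictions bring the full logarithm back. Morgenstern \cite{Mor} proved a bound of $\Omega(n\log n)$ for the unnormalized transform with bounded coefficients. For the normalized transform computed in place, Ailon proved $\Omega(n\log n)$ for planar rotations \cite{A13}, and $\Omega(\kappa^{-1}n\log n)$ when all intermediate matrices have condition number at most $\kappa$ \cite{A16}.

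Ailon and Yehuda \cite{AY} asked what remains of this cost when the transform $F$ appears only at a small amplitude, as in $\Id+\eps F$. For algorithms of condition number $1+O(\eps)$ they proved a lower bound of $\Omega(\eps n\log n)$ steps. They improved it to $\Omega(n\log n/\log(1/\eps))$ for symmetric $F$, and conjectured that symmetry is not needed. For the skew-symmetric Walsh-Hadamard case with rotations only, Ailon \cite{A26} recently obtained $\Omega(\sqrt\eps\, n\log n)$.

These results constrain the distance of the intermediate matrices from the orthogonal group. The target, however, is close to one particular orthogonal matrix, the identity. The usual fast way to compute it is to conjugate a small sparse perturbation by a complete fast transform. Such an algorithm travels a distance of order one in order to finish at distance $\eps$ from its starting point. \emph{How far from the identity must a fast algorithm go, and what does it cost to stay close?} We know of no earlier work on this question.

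\subsection{Computational Model and Confined Algorithms}\label{sec:model}

We use the model of \cite{A16,AY}. An algorithm for a real $n\times n$ matrix $M$ is a sequence $(\Id=M^{(0)},M^{(1)},\dots,M^{(m)}=M)$. Each step multiplies on the left by a \emph{planar rotation} of two coordinates, or by a \emph{constant gate}, which scales one coordinate by a nonzero number. The algorithm is \emph{orthogonal} if it uses only rotations. A \emph{layer} is a run of consecutive steps that act on pairwise disjoint coordinates. The \emph{depth} is the least number of layers into which the sequence can be cut.

Throughout, $\|\cdot\|$ is the spectral norm, $\langle P,Q\rangle=\operatorname{tr}P^TQ$, $\iota=\sqrt{-1}$, and $\log$ has base $2$.

\begin{defn}
An algorithm is \emph{$\eta$-confined} if $\|M^{(t)}-\Id\|\le\eta$ for all $t$.
\end{defn}

An $O(\eps)$-confined algorithm has condition number $1+O(\eps)$, so it belongs to the class studied in \cite{AY}. An orthogonal algorithm is $\eta$-confined for some $\eta<\sqrt2$ exactly when the buffer always makes an acute angle with the input, for every nonzero input.

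Call an orthogonal $n\times n$ matrix $F$ \emph{flat} if $|F_{i,j}|\le\sqrt{2/n}$ for all $i,j$. An \emph{$\eps$-copy} of $F$ is a matrix $a\Id+\eps F$, where $a\in\R$ and $0<\eps\le1/2$. The normalized Walsh-Hadamard matrix $H_n$ and the real representation of the DFT are flat. So is the skew-symmetric matrix
\[
G_n=J\otimes H_{n/2},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
It has the orthogonal $\eps$-copy $X_\eps=\sqrt{1-\eps^2}\,\Id+\eps G_n=e^{(\arcsin\eps)G_n}$, which is the target in \cite{A26}. Whenever $H_n$ or $X_\eps$ appears, $n\ge4$ is a power of two.

\subsection{Our Contribution}

The bounds are expressed in the quantity
\[
K=\frac{\log n}{\log(1/\eps)},
\]
which is the lower bound per coordinate conjectured in \cite{AY}. We begin with an easy indication that confinement is expensive.

\begin{claim}\label{clm}
Let $\eta\le1/3$ and let $F$ be flat. An $\eta$-confined algorithm for $\Id+\eps F$, or for $X_\eps$, makes at least $\frac{\eps n}{23\eta}\min\{1/\eta,\sqrt n\}$ steps.
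\end{claim}

For fixed $\eps$ this is only linear in $n$. Our first theorem shows that a rotation algorithm as shallow as the FFT must turn some vector through almost a right angle, however small the fixed $\eps$ is.

\begin{thm}\label{thm:right}
\emph{(a)} For every $\eta<\sqrt2$ there is $c=c(\eta)>0$ such that every $\eta$-confined orthogonal algorithm for an $\eps$-copy of a flat matrix has depth at least $cK^{1+c}$.

\emph{(b)} If $0<\delta\le1$ and $\eps\le\delta/4$, then $X_\eps$ has a $(\sqrt2+\delta)$-confined orthogonal algorithm of depth $O(\delta^{-1}\log n)$.
\end{thm}

The exponent of $K$ grows as the radius shrinks, and the next theorem finds its leading term. In Theorems~\ref{thm:small} and~\ref{thm:size}, $c$, $C$ and $\lambda_0\ge16$ are positive absolute constants.

\begin{thm}\label{thm:small}
Let $\eta=2^{-\lambda}$ with $\lambda\ge\lambda_0$, and let $n^{-1/2}\le\eps\le\eta/2$.

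\emph{(a)} Every $\eta$-confined algorithm for an $\eps$-copy of a flat matrix has depth at least
\[
(cK/\log K)^{\lambda-\log\lambda-7}.
\]

\emph{(b)} Both $\Id+\eps H_n$ and $X_\eps$ have $\eta$-confined algorithms of depth at most
\[
(\log n)^C\,(CK)^{\lambda+\log\lambda}.
\]
The algorithm for $X_\eps$ is orthogonal.
\end{thm}

Take $\eta=2\eps$. For fixed small $\eps$ and large $n$, the optimal depth for either matrix in (b) is
\[
(\log n)^{\log(1/\eps)\,\pm\,O(\log\log(1/\eps))}.
\]
For $\eps=n^{-1/K}$ with $K$ a large constant, it is $n^{\Theta((\log K)/K)}$.

At the price of half the exponent, the lower bound extends to arbitrary layers. The cost is then the total number of nonzero entries, which is the size measure for layered circuits used in \cite{Ye}.

\begin{thm}\label{thm:size}
Let $\eta,\eps$ be as in Theorem~\ref{thm:small}, and assume also that $\eps\ge\eta^2$. Suppose that $L_T\cdots L_1$ is an $\eps$-copy of a flat matrix, where the $L_t$ are real $n\times n$ matrices and $\|L_t\cdots L_1-\Id\|\le\eta$ for all $t$. Then $L_1,\dots,L_T$ together have at least
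\[
n\,(cK/\log K)^{(\lambda-\log\lambda-7)/2}
\]
nonzero entries.
\end{thm}

A layer of rotations and constant gates has at most $2n$ nonzero entries. Hence for $\Id+\eps H_n$, with $\eps$ small and fixed and $\eta=2\eps$, the optimal size is $n(\log n)^{\Theta(\log(1/\eps))}$.

The proofs do not use entropy. Theorem~\ref{thm:right}(a) uses exponential weights, in the manner of Combes and Thomas \cite{CoT}. The new step is to show that confinement lowers the speed of propagation by a constant factor at every time scale. Theorems~\ref{thm:small}(a) and~\ref{thm:size} rest on Lemma~\ref{lem:degree}, which approximates a confined product of $T$ factors by a polynomial in the factors of degree roughly $T^{1/\lambda}$. The dyadic estimate in its proof is akin to the estimates for iterated integrals in rough path theory \cite{Lyons}. The last step of Theorem~\ref{thm:size} is a standard rigidity argument for matrices of bounded norm; compare \cite{Lokam}. The algorithm of Theorem~\ref{thm:small}(b) uses nested commutators on borrowed registers, an idea of Ben-Or and Cleve \cite{BC}, balanced as in the Solovay-Kitaev algorithm \cite{DN}.

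\subsection{Why Study Confined Algorithms}

\subsubsection*{Reason 1: Computing inside the low-order bits}
In an $O(\eps)$-confined algorithm the buffer differs from the input $x$ by $O(\eps\|x\|)$ at all times. The entire computation takes place at the scale where the Fourier transform is hidden. One might hope that a small $\eps$ makes such a computation cheap. Claim~\ref{clm} and Theorem~\ref{thm:small} show the opposite: for large $n$, each halving of $\eps$ multiplies the depth by roughly $\log n$ on average.

\subsubsection*{Reason 2: The shape of short words}
The skew-symmetric problem is posed in \cite{AY} as a question about word length in the orthogonal group. Take layers as the generators. For fixed $\eps$ and large $n$, Theorem~\ref{thm:right} says that shortest words for $X_\eps$ leave every ball around $\Id$ of fixed radius below $\sqrt2$. Theorem~\ref{thm:small} measures how much longer the words inside a small ball must be. The earlier lower bounds cannot detect this, since they hold also for unconfined algorithms of depth $O(\log n)$.

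\subsection{Proof of Claim~\ref{clm}}

For $\eta\le1/3$ and any two times $s\le t$, confinement gives
\begin{equation}\label{eq:window}
\|M^{(t)}(M^{(s)})^{-1}-\Id\|\le\|M^{(t)}-M^{(s)}\|\,\|(M^{(s)})^{-1}\|\le\frac{2\eta}{1-\eta}\le3\eta .
\end{equation}
Write the $t$'th gate as $\Id+N_t$. Then $N_t$ has norm at most $3\eta$, rank at most two, and at most four nonzero entries. Also
\[
M-\Id=\sum_tN_t+\sum_tN_t(M^{(t-1)}-\Id).
\]
Take the inner product with $F$, or with the traceless matrix $G_n$ if $M=X_\eps$. Bounding the first sum entrywise and the second in nuclear norm, we get $\eps n\le m\,(12\eta\sqrt{2/n}+6\eta^2)$. The claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:right}}

Consider an algorithm of depth $T$ for an $\eps$-copy $M$ of a flat matrix $F$. Let $M_0=\Id,M_1,\dots,M_T=M$ be the matrices at the ends of its layers. A \emph{window} of length $t-s\ge0$ is a matrix $M_tM_s^{-1}$.

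Join two coordinates by an edge if some rotation acts on both. This graph has maximum degree at most $T$. Let $\mathcal B_r$ be its ball of radius $r$ around the first coordinate.

\begin{lem}\label{lem:ball}
If the part of $Me_1$ outside $\mathcal B_r$ has norm at most $\eps/2$, then $r\log(T+1)\ge\log n-2$.
\end{lem}
\begin{proof}
At least $3/4$ of the squared norm of $Fe_1$ lies in $\mathcal B_r$. By flatness, $3n/8\le|\mathcal B_r|\le(T+1)^r$.
\end{proof}

\paragraph{Part (a).}
Let $Z$ be the diagonal matrix of graph distances from the first coordinate. At unreachable coordinates, where $Me_1$ vanishes, we give it the value $n$. For complex $\zeta$ put
\[
W[\zeta]=e^{\zeta Z}We^{-\zeta Z}.
\]
The norm of $W[\zeta]$ depends only on $\Re\zeta$. If $W$ is a window and $\Re\zeta=0$, then $W[\zeta]$ is unitary.

Call a pair $(\tau,z)$ \emph{good} if $\|W[z]\|\le e$ for all windows $W$ of length at most $\tau$. The pair $(1,1)$ is good, because a layer is block diagonal and $Z$ varies by at most one on each block. Goodness of $(\tau,z)$ easily implies goodness of $(A\tau,z/A)$ for every positive integer $A$. Confinement gives slightly more. Put
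\[
\gamma=1-\eta^2/2>0,\qquad A=\lceil32/\gamma^2\rceil,\qquad B=A-\gamma^2/8 .
\]

\begin{lem}\label{lem:gain}
If $(\tau,z)$ is good, then so is $(A\tau,z/B)$.
\end{lem}
\begin{proof}
Cut a window $W$ of length at most $A\tau$ into windows $U_1,\dots,U_A$ of length at most $\tau$, possibly empty. Put $W_a=U_a\cdots U_1$, so that $W_A=W$, and let
\[
V_a(\zeta)=e^{-a\zeta}\,W_a[z\zeta],\qquad 0\le\Re\zeta\le1 .
\]
Each factor $e^{-\zeta}U_a[z\zeta]$ is bounded and analytic on this strip, and has norm at most one on both edges. It is therefore a contraction throughout the strip. Write $\|V_A(1/2)\|=1-\sigma$, let $x$ be a unit vector attaining this norm, and put $y_a=V_a(1/2)x$. Since the factors are contractions, $1-\sigma\le\|y_a\|\le1$ for all $a$.

Let $\zeta$ be distributed by the harmonic measure of the strip at the point $1/2$ \cite[Ch.~V, \S4]{SW}. Thus $\zeta$ is $\iota\theta$ or $1+\iota\theta$, with probability $1/2$ each, where $\theta$ has density $1/\cosh(\pi\theta)$. The random vector $V_a(\zeta)x$ has mean $y_a$ and norm at most one, so its variance is at most $1-\|y_a\|^2\le2\sigma$. Conditioning on the left edge gives
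\begin{equation}\label{eq:close}
\E_\theta\,\big\|W_a[\iota z\theta]x-e^{\iota a\theta}y_a\big\|^2\le4\sigma .
\end{equation}
Next, $\E e^{\iota u\theta}=1/\cosh(u/2)$, and the sum of these values over all integers $u$ is at most $1+2\pi<8$. Hence
\begin{equation}\label{eq:cancel}
\E_\theta\,\Big\|\frac1A\sum_{a=1}^Ae^{\iota a\theta}y_a\Big\|^2\le\frac8A\le\frac{\gamma^2}4 .
\end{equation}

We now use confinement. Each $M_t$ is orthogonal and within $\eta$ of $\Id$, so $\Re\,v^*M_tv\ge\gamma$ for every complex unit vector $v$. Any average of the $M_t$ therefore has all its singular values at least $\gamma$. The same holds for $\frac1A\sum_aW_a$, because $W_a=M_{t_a}M_s^{-1}$ with a common $s$. It also holds for the unitary conjugate $\frac1A\sum_aW_a[\iota z\theta]$. By the triangle inequality in $L^2$, (\ref{eq:close}) and (\ref{eq:cancel}) give
\[
\gamma\le2\sqrt\sigma+\gamma/2,
\]
so $\sigma\ge\gamma^2/16$. Thus $\|W[z/2]\|=e^{A/2}(1-\sigma)\le e^{B/2}$. Since $B\ge2$, the three lines theorem between the real parts $0$ and $z/2$ yields $\|W[z/B]\|\le e$.
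\end{proof}

Let $l=\lceil\log_AT\rceil$ and $\omega=\log_AB<1$. By induction, $(T,z)$ is good for $z=B^{-l}\ge(AT)^{-\omega}$. Since $Ze_1=0$, we have $\|e^{zZ}Me_1\|\le e$. The part of $Me_1$ outside $\mathcal B_r$ thus has norm at most $e^{1-zr}$. Lemma~\ref{lem:ball} with $r=\lceil z^{-1}\ln(2e/\eps)\rceil$ gives, for $n\ge8$,
\[
T^\omega\log(T+1)=\Omega_\eta(K).
\]
As $\omega<1$, this proves (a). For $n<8$ the assertion is trivial.

\paragraph{Part (b).}
Consider the reflections
\[
S(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.
\]
We have $S(\pi/4)=H_2$ and $S(\theta)S(0)S(\theta)=S(2\theta)$. The product $S(\theta')S(\theta)^{-1}$ is a rotation through an angle of size $|\theta'-\theta|$. For $n=2^{k+1}$ let
\[
Q(\theta_1,\dots,\theta_k)=J\otimes S(\theta_1)\otimes\cdots\otimes S(\theta_k).
\]
Each of these matrices is orthogonal and skew-symmetric, so its distance from $\Id$ is exactly $\sqrt2$. Put $Y=Q(0,\dots,0)$ and $Q_*=Q(\pi/8,\dots,\pi/8)$. Then $Q_*^{-1}YQ_*=G_n$, and $e^{uY}$ is a single layer of rotations through the angles $\pm u$.

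The algorithm has three phases. In the first, it moves from $\Id$ to $Y=e^{\pi Y/2}$ along $e^{uY}$, and then to $Q_*$ by raising $\theta_1,\dots,\theta_k$ in turn. We use increments of at most $\delta/2$, each of which is one layer. This takes $O(\delta^{-1}\log n)$ layers, and each of them ends at a matrix $P$ with $\|P-\Id\|\le\sqrt2$.

The second phase is the layer $e^{\phi Y}$, where $\phi=\arcsin\eps\le\delta/2$. It ends at $e^{\phi Y}Q_*=Q_*X_\eps$. The third phase undoes the layers of the first in reverse order. Its layers end at the matrices $PX_\eps$, which are within $\sqrt2+\delta/2$ of $\Id$, and the last ends at $X_\eps$. Inside any layer the matrix moves by at most $\delta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:small}(a)}

Put $\beta=12\lambda\eta$, and let $q$ be the largest power of two with $q\le1/(4\beta)$. For $\lambda\ge16$,
\[
\beta\le\sqrt\eta\qquad\text{and}\qquad \lambda-\log\lambda-7\le\log q\le\lambda .
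\]
Given matrices $L_t=\Id+N_t$ and a nonempty set $U=\{t_1<\dots<t_j\}$, write $N_U=N_{t_j}\cdots N_{t_1}$. Then $L_T\cdots L_1-\Id$ is the sum of all the monomials $N_U$. The next lemma says that under confinement a family of short monomials suffices. It assumes no sparsity.

\begin{lem}\label{lem:degree}
Suppose that $T\le q^l$ for an integer $l\ge0$, and that $\|L_t\cdots L_1-\Id\|\le\eta$ for all $t\le T$. For every integer $d\ge1$ there is a family $\mathcal U$ of nonempty subsets of $\{1,\dots,T\}$, each of size at most $d\,2^l$, such that
\[
\Big\|L_T\cdots L_1-\Id-\sum_{U\in\mathcal U}N_U\Big\|\le\beta^{d+1}.
\]
\end{lem}
\begin{proof}
Put $\mu=1/(4\lambda)$. As in (\ref{eq:window}), every window $W=L_t\cdots L_{s+1}$ satisfies $\|W-\Id\|\le3\eta=\beta\mu$. An \emph{$r$-expansion} of $W$ is an identity $W-\Id=\sum_{j\ge1}D_j$ obtained by partitioning the monomials of $W-\Id$ into classes, in such a way that each $N_U$ in $D_j$ has $|U|\le jr$. We prove by induction on $l$ that every window of length at most $q^l$ has a $2^l$-expansion with
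\begin{equation}\label{eq:hyp}
\sum_{j\ge2}\beta^{-j}\|D_j\|\le\mu .
\end{equation}
The lemma then follows by keeping $D_1,\dots,D_d$. For $l=0$ take $D_1=W-\Id$.

Assume the statement for $l$, and put $r=2^l$. We use the weights $v_j=\beta^{-\lceil j/2\rceil}$, which satisfy
\[
v_{i+j}\le v_iv_j,\qquad v_2=\beta v_1^2,\qquad v_1\le v_j\le\beta\cdot\beta^{-j}\quad(j\ge2).
\]
Call $\sum_{j\ge2}v_j\|D_j\|$ the \emph{tail} of an expansion. For $0\le p\le\log q$ let
\[
y_p=2\beta\mu\,(2+5\mu)^p-4\beta\mu^2 .
\]
Since $p\le\lambda$, we have $y_p\le2\beta\mu q\,e^{5/8}\le\mu$. We claim that every window of length at most $2^pq^l$ has an $r$-expansion with tail at most $y_p$. For $p=0$, (\ref{eq:hyp}) gives a tail of at most $\beta\mu\le y_0$.

To pass from $p$ to $p+1$, we first note that in any expansion with tail at most $y_p$,
\begin{equation}\label{eq:head}
v_1\|D_1\|\le v_1\|W-\Id\|+\sum_{j\ge2}v_j\|D_j\|\le2\mu .
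\end{equation}
This is where confinement enters: the first class does not grow with the length of the window. Now write a window of length at most $2^{p+1}q^l$ as $W'W''$, where both factors have length at most $2^pq^l$. Their expansions combine into the $r$-expansion
\[
D_j=D'_j+D''_j+\sum_{i=1}^{j-1}D'_iD''_{j-i}.
\]
We use $v_2=\beta v_1^2$ for the product $D'_1D''_1$, and submultiplicativity of the weights for the other products. By (\ref{eq:head}) the tail is at most
\[
2y_p+\beta(2\mu)^2+2(2\mu)y_p+y_p^2\le(2+5\mu)y_p+4\beta\mu^2\le y_{p+1}.
\]
This proves the claim.

Finally take $p=\log q$ and merge the classes in pairs, $\tilde D_j=D_{2j-1}+D_{2j}$. This is a $2r$-expansion. Since $v_{2j-1}=v_{2j}=\beta^{-j}$, it satisfies $\sum_{j\ge2}\beta^{-j}\|\tilde D_j\|\le y_p\le\mu$, which is (\ref{eq:hyp}) for $l+1$.
\end{proof}

Apply the lemma to the layers of the algorithm. Let $l\ge0$ be the least integer with $T\le q^l$, and let
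\[
d=\lceil2\log(1/\eps)/\lambda\rceil\le3\log(1/\eps)/\lambda .
\]
The error is at most $\beta^{d+1}\le\beta\eps\le\eps/2$. Each $N_t$ is supported on the diagonal and on edges of the graph, so $N_Ue_1$ is supported in $\mathcal B_{|U|}$. Lemma~\ref{lem:ball} gives
\[
d\,2^l\log(T+1)\ge\log n-2\ge\tfrac12\log n .
\]
Since $\log(T+1)\le(l+1)\lambda$, we get $(l+1)2^l\ge K/6$. As $K\ge2$, this implies $2^{l-1}\ge cK/\log K$. If $l\ge1$, then $T>q^{l-1}=(2^{l-1})^{\log q}$, and the bound follows. If $l=0$, the asserted bound is less than one. \qed

\subsection{Proof of Theorem~\ref{thm:small}(b)}

We need two elementary facts, which are proved in Appendix~\ref{app}. Partial products are taken in the order in which the factors are applied.

\begin{lem}\label{lem:givens}
Let $Y$ be a skew-symmetric $w\times w$ matrix with $\|Y\|\le\phi\le1$. Then $e^Y$ is a product of at most $w^6$ planar rotations through angles of size at most $\phi$, and all partial products are within $2\phi$ of $\Id$.
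\end{lem}

\begin{lem}\label{lem:comm}
There is a constant $C_0$ with the following property. Let $(Y_1,Y_2)$ be the generators of the rotations in two coordinate planes in $SO(3)$, or one of the pairs $(J,S(0))$ and $(J,S(\pi/2))$ in $SL_2(\R)$. Let $Y$ belong to the Lie algebra of that group, with $\|Y\|\le\alpha\le1/C_0$. Then $e^Y$ is a product of at most $C_0\lceil\|Y\|/\alpha^2\rceil$ factors $e^{uY_1}$ or $e^{uY_2}$ with $|u|\le\alpha$, and all partial products are within $8\alpha$ of $\Id$.
\end{lem}

The algorithm is a tree of calls, each of which is expanded exactly into a product of simpler calls. Fix a large constant $C_1$ and put
\[
\alpha_*=\frac{\eta}{C_1\lambda},\qquad\alpha_0=\frac{\eps}{C_1\lambda},\qquad\alpha_{i+1}=\min\{\sqrt{\alpha_i},\alpha_*\}.
\]
We take $\lambda_0$ large enough that $\alpha_*\ge2^{-2\lambda}$. A call of \emph{level} $i$ has a parameter of size at most $\alpha_i$. Lemma~\ref{lem:comm}, with $\alpha=\alpha_{i+1}$, will expand it into calls of level $i+1$.

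\paragraph{Reduction to the skew-symmetric case.}
We have $\Id+\eps H_n=\sqrt{1-\eps^2}\,e^{\psi H_n}$, where $\tanh\psi=\eps$. The scalar is applied last, as one layer of constant gates. Split $e^{\psi H_n}$ into $O(\lambda)$ equal calls of level $0$. With $h=H_{n/2}$, define two linear maps on traceless $2\times2$ matrices by
\[
\begin{array}{llll}
\text{(i)}& J\mapsto J\otimes\Id,& S(0)\mapsto S(0)\otimes h,& S(\pi/2)\mapsto S(\pi/2)\otimes h,\\[2pt]
\text{(ii)}& J\mapsto J\otimes h,& S(0)\mapsto S(0)\otimes\Id,& S(\pi/2)\mapsto S(\pi/2)\otimes h.
\end{array}
\]
Both are orthogonally conjugate to $Y\mapsto Y\otimes\Id$: on the eigenspace $h=-1$, conjugate by $J$ in case (i) and by $S(0)$ in case (ii). Lemma~\ref{lem:comm} therefore applies through either map.

Through (i), it expands $e^{uH_n}=e^{uS(\pi/4)\otimes h}$ into single layers $e^{uJ\otimes\Id}$ and calls $e^{uS(\pi/2)\otimes h}$ of level $1$. Through (ii), it expands the latter into single layers $e^{uS(0)\otimes\Id}$ of constant gates and calls $e^{uG_n}$ of level $2$.

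For the target $X_\eps$ we omit these two expansions. We split it directly into $O(\lambda)$ equal calls $e^{uG_n}$ with $|u|\le\alpha_0$, and regard them as calls of level $2$. From here on only rotations are used.

\paragraph{Registers.}
Let $w$ be the least power of two with $w\ge\log n$. Divide the coordinates into $w$ registers $x_1,\dots,x_w$ of size $2^k=n/w$. For $\Gamma\subseteq[k]$, let $h_\Gamma$ apply $H_2$ to the index bits in $\Gamma$ within a register. These matrices are symmetric involutions, and $h_{\Gamma'}h_{\Gamma''}=h_{\Gamma'\cup\Gamma''}$ for disjoint sets. For two registers $a\ne b$ define
\[
R_{ab}(\Gamma,u):\ (x_a,x_b)\mapsto(\cos u\,x_a+\sin u\,h_\Gamma x_b,\ -\sin u\,h_\Gamma x_a+\cos u\,x_b).
\]
Replacing $x_b$ by $h_{[k]}x_b$ in the last $w/2$ registers turns $G_n$ into $G_w\otimes\Id$. So Lemma~\ref{lem:givens} expands $e^{uG_n}$ into at most $w^6$ calls of the form $R_{ab}([k],\cdot)$ or $R_{ab}(\emptyset,\cdot)$, still of level $2$. We refer to them as \emph{root} calls.

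\paragraph{The recursion.}
A call $R_{ab}(\Gamma,u)$ with $|\Gamma|\le\lambda$ is a leaf. On its two registers it is a direct sum of copies of one matrix of order $2^{|\Gamma|+1}$. By Lemma~\ref{lem:givens} it takes at most $2^{6(\lambda+1)}$ layers.

Otherwise, partition $\Gamma$ into $\Gamma'$ and $\Gamma''$, and choose a third register $g$ that is not used by this call or by any of its ancestors up to the root call. In the orthogonal coordinates $(x_a,\ h_{\Gamma'}x_g,\ h_\Gamma x_b)$, the maps
\[
R_{ag}(\Gamma',\cdot),\qquad R_{gb}(\Gamma'',\cdot),\qquad R_{ab}(\Gamma,\cdot)
\]
are the rotations in the three coordinate planes of $\R^3$, tensored with $\Id$. Lemma~\ref{lem:comm} expands the third into calls of the first two kinds at the next level. The identity is exact, so the contents of register $g$ are restored.

The partitions follow a periodic schedule. For $\lceil\lambda\rceil$ successive levels we split $\Gamma$ as evenly as possible. At the next level we take $\Gamma'=\emptyset$, and at the one after it $\Gamma''=\emptyset$. These two levels move the remaining work to two fresh registers. As a result, along any branch a register takes part in at most $\lambda+4$ calls.

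Along a branch there are at most $D=\log((\log n)/\lambda)+2$ even splits. Hence there are at most $D+2D/\lambda$ splits in all, and $w$ registers suffice.

\paragraph{Confinement.}
Stop the algorithm at any step inside a root call. The product of the steps made so far in that call is $P_j\cdots P_1$, where $P_i$ is the completed part of the $i$'th active call along the branch. Each $P_i$ acts on at most three registers and is within $8\alpha_*$ of $\Id$. This is true also of a leaf stopped in the middle of a layer, since it is then a direct sum of partial products from Lemma~\ref{lem:givens}.

Let $E_i$ be the $w\times w$ matrix of the norms of the blocks of $P_i-\Id$, and let $E=\sum_iE_i$. All row and column sums of $E$ are at most $24(\lambda+4)\alpha_*$, and so is $\|E\|$. The norms of the blocks of $P_j\cdots P_1-\Id$ are bounded entrywise by $E+E^2+\cdots$. Therefore
\[
\|P_j\cdots P_1-\Id\|\le\frac{\|E\|}{1-\|E\|}=O(\lambda\alpha_*),
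\]
whatever the length of the branch.

The at most three expansions above the root call contribute factors within $O(\alpha_*)$ of $\Id$. So does an unfinished single layer, if we stop in one. For $C_1$ large, the product of all these factors is within $\eta/4$ of $\Id$. The initial split into $O(\lambda)$ equal calls contributes one more factor, which is within $1.1\eps\le0.55\eta$ of $\Id$. Since $(1+\eta/4)(1+0.55\eta)\le1+\eta$, the algorithm is $\eta$-confined.

\paragraph{Depth.}
Lemma~\ref{lem:comm} is applied at no more than $\Lambda=D+2D/\lambda+2$ levels. At level $i$ it multiplies the number of calls by at most $C_0\lceil\alpha_i/\alpha_{i+1}^2\rceil$. This is $C_0$ if $\alpha_{i+1}=\sqrt{\alpha_i}$, and at most $2C_0/\alpha_*$ otherwise. Since $\alpha_0\le\eps$ and $\alpha_*\ge2^{-2\lambda}$, the first case holds for all $i\le\log(\log(1/\eps)/\lambda)-2$. The second case therefore holds at no more than $\log K+6+2D/\lambda$ levels, and the depth is at most
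\[
O(\lambda)\cdot w^6\cdot2^{6(\lambda+1)}\cdot(2C_0)^\Lambda\cdot\alpha_*^{-(\log K+6+2D/\lambda)}.
\]
The factors $w^6$, $(2C_0)^\Lambda$ and $\alpha_*^{-2D/\lambda}\le2^{4D}$ are all $(\log n)^{O(1)}$. Also $\alpha_*^{-\log K}=K^{\lambda+\log\lambda+\log C_1}$, and $K\le\log n$. The other factors are $2^{O(\lambda)}$. This gives the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:size}}

Let the layers have $sn$ nonzero entries in total. Each $L_t$ is invertible, so $T\le s$. Let $l\ge0$ be the least integer with $s\le q^l$, and put $r=4\cdot2^l$. Since $\beta^5\le\beta\eta^2\le\eps/2$, Lemma~\ref{lem:degree} with $d=4$ gives
\[
\eps F=(1-a)\Id+\sum_{U\in\mathcal U}N_U+E,\qquad\|E\|\le\eps/2 .
\]
Here $|1-a|\le\eta+\eps\le1$. Apart from $E$ there are at most $(T+1)^r\le(2s)^r$ terms. Taking the inner product with $F$, we find that one of them, $P$, satisfies
\begin{equation}\label{eq:corr}
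\langle P,F\rangle\ge\frac{\eps n}{2(2s)^r}.
\end{equation}

The matrix $P$ is a product of at most $r$ factors, each of norm at most one and with at most $2sn$ nonzero entries. Put $\Delta=n^{1/(2r)}$. In each factor, set to zero the rows that have more than $\Delta$ nonzero entries. This does not increase the norm of the factor, and changes it by a matrix of norm at most one and rank at most $2sn/\Delta$. So the new product $\hat P$ differs from $P$ by at most $2rsn/\Delta$ in nuclear norm.

Each row of $\hat P$ has norm at most one and at most $\Delta^r=\sqrt n$ nonzero entries. By flatness, $\langle\hat P,F\rangle\le\sqrt2\,n^{3/4}\le2n/\Delta$. Hence $\langle P,F\rangle\le4rsn/\Delta$. Comparing with (\ref{eq:corr}), and using $\log s\le l\lambda$ and $\log(1/\eps)\le2\lambda$, we obtain
\[
\frac{\log n}{2r}\le\log\frac{8rs}{\eps}+r\log(2s)=O\big(r(l+1)\lambda\big).
\]
Since $K\le(\log n)/\lambda$, this gives $(l+1)4^l=\Omega(K)$, and so $4^{l-1}\ge cK/\log K$. If $l\ge1$, then $s>q^{l-1}=(4^{l-1})^{(\log q)/2}$, and the bound follows. If $l=0$, the asserted bound is less than $n$. \qed

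\section{Counting Steps: An Open Problem}

Theorems~\ref{thm:right}--\ref{thm:size} charge for a layer even when few of its coordinates are active. For the number of steps, the measure used in \cite{AY}, our lower bound is only Claim~\ref{clm}, while the upper bound is $n$ times the depth in Theorem~\ref{thm:small}(b). With $\eta=2\eps$ and $\eps=n^{-1/K}$ for a large constant $K$, these give a polynomially superlinear number of steps, between $n^{1+\Omega(1/K)}$ and $n^{1+O((\log K)/K)}$. For fixed $\eps$ they are far apart.

\begin{conj}
For every sufficiently small fixed $\eps$, a $2\eps$-confined algorithm for $\Id+\eps H_n$ makes $n(\log n)^{\Omega(\log(1/\eps))}$ steps.
\end{conj}

The difficulty is that an algorithm with few steps can have very deep parts that act on few coordinates. Removing those parts changes the intermediate matrices by a perturbation of small rank, but it may destroy the spectral bound used in (\ref{eq:head}). The conjecture of \cite{AY}, which concerns unconfined algorithms, is not settled by our results either.

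\appendix

\section{Matrices Near the Identity Can Be Factored Near the Identity}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:givens}]
For a skew-symmetric matrix $\Theta$ put $|\Theta|_1=\sum_{a<b}|\Theta_{a,b}|$. Let $J_{ab}=e_ae_b^T-e_be_a^T$, and let $\Pi(\Theta)$ be the product of the planar rotations $e^{\Theta_{a,b}J_{ab}}$ over $a<b$, in a fixed order. Let $f(\Theta)$ be the skew-symmetric part of $\Pi(\Theta)$.

The derivative of $\Pi$ with respect to $\Theta_{a,b}$ is $P'J_{ab}P$, where $P'P$ is a splitting of the product. It is therefore within $|\Theta|_1$ of $J_{ab}$ in spectral norm. It follows that $\Theta\mapsto\Theta-f(\Theta)$ is $\frac12$-Lipschitz for $|\cdot|_1$ on the ball $|\Theta|_1\le\phi/w^2$.

Let $Q=e^{Y/w^4}$, and let $Y'$ be its skew-symmetric part. Then $|Y'|_1\le\phi/(2w^2)$, so $\Theta\mapsto\Theta-f(\Theta)+Y'$ is a contraction of that ball into itself. At its fixed point, $\Pi(\Theta)$ and $Q$ have the same skew-symmetric part. Both are orthogonal and have positive definite symmetric part, so both equal $Y'+(\Id+Y'^2)^{1/2}$.

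Repeating this factorization of $Q$ a total of $w^4$ times gives $e^Y$. Each partial product is within $\phi/w^2$ of some $Q^i$ with $0\le i\le w^4$, and $\|Q^i-\Id\|\le\phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comm}]
This is the usual argument for Chow's theorem \cite{Chow}. In each case $Y_1$, $Y_2$ and $[Y_1,Y_2]$ form a basis of the Lie algebra, and $\|Y_1\|=\|Y_2\|=1$. For $t\ge0$ put
\[
\chi(t)=e^{\sqrt tY_1}e^{\sqrt tY_2}e^{-\sqrt tY_1}e^{-\sqrt tY_2},\qquad\chi(-t)=\chi(t)^{-1}.
\]
As a power series in $\sqrt t$, we have $\chi(t)=\Id+t[Y_1,Y_2]+O(t^{3/2})$. So $\chi$ is continuously differentiable, with $\chi'(0)=[Y_1,Y_2]$. By the inverse function theorem, $(u,v,t)\mapsto e^{uY_1}e^{vY_2}\chi(t)$ is a $C^1$ diffeomorphism from a neighborhood of $0$ onto a neighborhood of $\Id$ in the group. Every group element $P$ close enough to $\Id$ is thus a product of six factors $e^{uY_1}$ or $e^{uY_2}$ with $|u|=O(\|P-\Id\|^{1/2})$.

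Apply this to $P=e^{Y/N}$, where $N=\lceil C_2\|Y\|/\alpha^2\rceil$ and the constant $C_2$ is large enough that all six parameters are at most $\alpha$ in size. Then repeat the factorization $N$ times. A partial product consists of some $e^{iY/N}$ with $0\le i\le N$, followed by at most six factors. It is therefore within $e^{7\alpha}-1\le8\alpha$ of $\Id$.
\end{proof}

\end{document}
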